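# Boosting a Weak Learner for Circuits to the Occam Bound, with Advice

Claude

*Autonomous unpublished manuscript*

Boosting improves the accuracy of a learning algorithm, but the number of examples that it needs is inherited from that algorithm. We show that this dependence can be removed when the weak learner handles general Boolean circuits and the boosted algorithm may use polynomial advice. Suppose that circuits are weakly learnable under all distributions with polynomial resources. We prove that every conditional distribution sampled by a circuit is then dominated at every point, up to a factor arbitrarily close to one, by a next-bit predictor of polynomial size. It follows that polynomial-size circuits can learn every efficiently evaluated class of $2^\ell$ concepts to expected error $\varepsilon$ from $2\ell/\varepsilon$ examples. They can also learn it agnostically from $O(\ell/\varepsilon^2)$ examples, and learn every samplable family of $2^\ell$ distributions to expected divergence $\varepsilon$ from $O(\ell/\varepsilon)$ examples. The hypothesis is false under standard cryptographic assumptions, and the result is best read as an equivalence: any worst-case gap between efficient learning and the Occam bound already makes weak learning of circuits intractable. We also show that black-box methods cannot remove the advice.

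## 1. INTRODUCTION

A learner that knows its target to be one of $2^\ell$ rules needs few examples. By Occam's razor [BEHW87], a rule that is consistent with $O(\ell/\varepsilon)$ random examples is likely to have error at most $\varepsilon$. We call this the *Occam bound*. Finding such a rule may take exponential time, and a learner that runs quickly may need many more examples. Valiant's model of efficient learning [Val84] accordingly allows any polynomial number of them.

Schapire [Sch90] discovered that efficient learners can be improved in a general way. An algorithm that beats random guessing by a small advantage $\gamma$ on every distribution can be *boosted* to any accuracy. Freund [Fre95] did this with a single majority vote and derived general bounds on the resources needed for learning. His sample bound is nearly linear in $1/\varepsilon$, and he asked whether efficient learners can match the bounds known for learners of unlimited power.

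Freund's question concerned the dependence on $\varepsilon$. His bound also contains an unspecified polynomial in the size of the target, which comes from the weak learner. Later work has not removed this factor. The optimal bound of Larsen and Ritzert [LR22] grows with the VC dimension of the weak hypotheses. In terms of the sample size $m$ of the weak learner, standard boosters use about $m/\gamma^2$ examples, and $O(m/\gamma)$ suffice with unlimited time [BHKT24]. Prairie and Tan [PT26] use closure under parity to reduce the number of calls to the weak learner, but each call still needs its sample.

In this paper we use stronger closure properties to remove the factor altogether. Our main result, Theorem 3.3, is the following.

> Suppose that Boolean circuits are weakly learnable under all distributions with polynomial resources. Let $P(y\mid x)$ be any conditional distribution sampled by a circuit of size $S$. Then there is a circuit of size polynomial in $S/\varepsilon$ that assigns probabilities to the bits of $y$ one at a time, in such a way that their product satisfies $Q(y\mid x)\ge e^{-\varepsilon}P(y\mid x)$ for every $x$ and every $y$.

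If $P$ is the uniform mixture of $2^\ell$ models, then $Q$ has essentially the worst-case guarantee of Bayesian prediction. Under the same hypothesis, this yields polynomial-size circuits for the following tasks, for any efficiently evaluated or sampled family with $\ell$-bit names.

- Predicting the labels of instances that are known in advance, with at most $\ell$ mistakes.
- Learning to expected error $\varepsilon$ from $2\ell/\varepsilon$ examples.
- Learning with arbitrary labels to expected excess error $\varepsilon$ from $O(\ell/\varepsilon^2)$ examples.
- Learning probabilistic concepts, distributions, and dependent sequences to expected divergence $\varepsilon$ from $O(\ell/\varepsilon)$ observations.
- Compressing the labels of a given list of instances to $\ell+1$ bits.

None of these bounds depends on $m$, on $\gamma$, or on the time needed to evaluate the target. Those quantities affect only the size of the circuit.

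Two restrictions apply throughout. First, the weak learner has to learn a class that is richer than the target class. We construct this class explicitly, and it consists of small circuits. Second, our predictors are nonuniform. They use a polynomial amount of advice, which depends on the family, the parameters, and the weak learner, but not on the target or on the distribution of the instances.

Circuits are not weakly learnable if there are one-way functions secure against circuits [Val84, GGM86, HILL99]. The theorem is therefore most informative as a statement about hardness. There are two ways in which learning can be hard. An efficient learner may need more examples than an inefficient one, as in [DGR99, DLS13], or efficient learning may be impossible. For nonuniform learners, with the Occam bound as the benchmark, we show that the first kind of hardness implies the second. If some efficiently evaluated class cannot be learned to error $1/4$ from $8\ell$ examples by circuits of polynomial size, then no polynomial number of examples allows circuits to be learned efficiently, even weakly.

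The closest earlier results concern targets drawn at random from an efficiently samplable prior. In that setting, the absence of one-way functions gives nearly optimal prediction [IL90, HN23]. Such results approximate $P$ on average, so they allow the predictor to fail on a small fraction of the targets. Valiant's model allows no such exceptions, and hardness in that model is not known to imply one-way functions [ABX08]. Worst-case learners have instead been derived from average-case algorithms for NP or for time-bounded Kolmogorov complexity [HN21, GK23]. Known reductions also lead from algorithms for sequence extrapolation and distribution learning to algorithms for forms of PAC learning; see [Xia10] and the survey [GNO26]. Our result goes in the opposite direction, starting from distribution-free learning. We know of no earlier worst-case reduction that turns an arbitrary polynomial sample bound into the Occam bound.

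The proof has two parts. Suppose that no small predictor achieves the desired bound. By the minimax theorem, some prior on targets is hard for all small predictors. From this prior we obtain a key of $L$ bits that determines a pseudorandom string of $L+1$ bits. This part adapts the next-bit pseudoentropy method of Haitner, Reingold, and Vadhan [HRV13] and of Vadhan and Zheng [VZ12]. Oliveira and Santhanam [OS17] used the minimax theorem in a similar way to connect nonuniform learning with pseudorandomness.

The second part turns the one extra bit into more labels than the weak learner can read. The standard constructions [BM84, GGM86] use the output of a generator as the next key. That is not possible here, because the hard keys may be rare and infeasible to sample. Our main observation is that a distribution-free learner does not require anyone to sample them efficiently. We draw every key independently from the hard prior, mask it with bits generated by earlier keys, and place the masked keys *inside the instances*. The concept stores only the first key. Arranging the keys in a tree, as in [GGM86], keeps the concept small.

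Section 2 analyzes a game of sequential prediction and makes no reference to learning. Section 3 supplies the strategy for this game from a weak learner and proves the main results. Section 4 contains the extensions, and Section 5 lists open problems. A standard hashing lemma is proved in the Appendix.

## 2. THE FORECASTING GAME

Fix a function
$$E:\{0,1\}^a\times\{0,1\}^\ell\to\{0,1\}^n,\qquad \ell,n\ge1 .$$
The game has two players, the *forecaster* and the *dealer*.

1. The forecaster commits to a *predictor*, which is a list of functions $q_i(x,y_{<i})\in[0,1]$, $1\le i\le n$. The number $q_i$ is the probability given to the event $y_i=1$.
2. The dealer chooses a *context* $x$ and a *key* $r$, and sets $y=E(x,r)$.
3. The forecaster pays $\ln(1/Q(y\mid x))$, where
$$Q(y\mid x)=\prod_{i=1}^n q_i^{\,y_i}(1-q_i)^{1-y_i}.$$

A forecaster of unlimited power pays at most $\ell\ln2$, by averaging over all keys. We want to achieve almost the same with a vote over simple tests.

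Let $A$ be a Boolean function. An *$A$-test* on a vector of bits $z$ is a function
$$T(z)=A(\lambda_1(z),\lambda_2(z),\dots)\oplus\lambda_0(z),$$
where each $\lambda_j$ is affine over GF(2). Complementing an $A$-test, or substituting affine functions for its variables, gives another $A$-test. In particular, variables may be fixed to constants.

In a *vote predictor with $R$ voters*, each $q_i$ is obtained by evaluating $R$ $A$-tests on $(x,y_{<i})$, counting the ones, and looking up the count in a table.

We now state what we need from $A$. A *pad function* $F$ maps a public string $X$ and a key $K\in\{0,1\}^L$ to a *pad* $F(X,K)\in\{0,1\}^{L+1}$. We say that $A$ *$\alpha$-breaks* $F$ if for every distribution of the pair $(X,K)$ there is an $A$-test $T$ with
$$\Pr\big(T(X,F(X,K))=1\big)-\Pr\big(T(X,U)=1\big)\ge\alpha .$$
Here and below, $U$ denotes an independent uniform string of the appropriate length.

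For an integer $k$, put $L=k\ell$ and define a pad function $F_k$ as follows. Its key is $K=(r^1,\dots,r^k)$. Its public string is $X=(x^1,\dots,x^k,H)$, where $H$ is an $(L+1)\times kn$ matrix over GF(2). Its value is
$$F_k(X,K)=H\cdot\big(E(x^1,r^1),\dots,E(x^k,r^k)\big).\tag{1}$$

**THEOREM 2.1.** *Let $0<\varepsilon,\alpha\le1$, let $\theta=\varepsilon/(12n)$, and let*
$$k\ge\frac4{\theta^2}\ln\frac{8n}{\alpha}.\tag{2}$$
*If $A$ $\alpha$-breaks $F_k$, then there is a vote predictor with*
$$R=\left\lceil\frac{72\,n^4k^2(a+n+1)}{\alpha^2\varepsilon^2}\right\rceil$$
*voters such that $Q(E(x,r)\mid x)\ge e^{-\varepsilon}2^{-\ell}$ for all $x$ and $r$. The entries of its table are dyadic numbers in $(0,1)$ with $O(\log(2n/\varepsilon))$ bits.*

The proof uses three lemmas. Write
$$\sigma(f)=\frac{e^f}{1+e^f},\qquad \operatorname{loss}(f,b)=\ln(1+e^f)-bf,$$
and let $h(q)=-q\ln q-(1-q)\ln(1-q)$. The quantity $\operatorname{loss}(f,b)$ is the payment for forecasting $\sigma(f)$ when the bit is $b$. It is nonnegative, convex in $f$, and 1-Lipschitz in $f$. With $q=\sigma(f)$ we have
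$$\operatorname{loss}(f,b)=h(q)+(q-b)f.\tag{3}$$

The first lemma is a form of the duality between logistic regression and maximum entropy [DPS07, VZ12].

**LEMMA 2.2.** *Let $(u,b)$ be a random pair, where $u$ ranges over a finite set and $b\in\{0,1\}$. Let $\Psi$ be a nonempty set of $\pm1$-valued functions of $u$ that is closed under negation, and let $\delta>0$. There is $f\in\delta^{-1}\operatorname{conv}(\Psi)$ such that $q=\sigma(f(u))$ satisfies*

(i) *$|\mathbb E[(b-q)\psi(u)]|\le\delta$ for every $\psi\in\Psi$;*

(ii) *$\mathbb E\operatorname{loss}(f(u),b)\le\mathbb E\,h(q)$.*

*Proof.* Over nonnegative weights $w_\psi$, with $f=\sum_\psi w_\psi\psi$, minimize
$$J(w)=\mathbb E\operatorname{loss}(f(u),b)+\delta\sum_\psi w_\psi .$$
Since $J(0)=\ln2$ and the loss is nonnegative, a minimizer exists and has total weight at most $1/\delta$. As $0\in\operatorname{conv}(\Psi)$, the corresponding $f$ lies in $\delta^{-1}\operatorname{conv}(\Psi)$.

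At the minimizer,
$$\frac{\partial J}{\partial w_\psi}=\mathbb E[(q-b)\psi]+\delta\ge0,$$
with equality when $w_\psi>0$. Applying this to $\psi$ and $-\psi$ gives (i). Multiplying by $w_\psi$ and summing gives $\mathbb E[(q-b)f]\le0$, so (ii) follows from (3). ∎

The second lemma is the leftover hash lemma [HILL99] for independent copies. Its proof is in the Appendix.

**LEMMA 2.3.** *Let $(u^1,b^1),\dots,(u^k,b^k)$ be independent copies of a pair $(u,b)$ with $\Pr(b=1\mid u)=q(u)$, and let $\bar h=\mathbb E\,h(q(u))$. Let $0<\theta\le1$, and let $t$ be a positive integer with $t\ln2\le k(\bar h-2\theta)$. If $H$ is an independent uniform $t\times k$ matrix over GF(2), then*
$$(u^1,\dots,u^k,\;H,\;H\cdot(b^1,\dots,b^k))\quad\text{and}\quad(u^1,\dots,u^k,\;H,\;U)$$
*have total variation distance at most $2e^{-k\theta^2/4}$.*

For the rest of this section, put
$$\eta=\varepsilon/3,\qquad \delta=\frac{\alpha}{2nk},\qquad B=1/\delta ,$$
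so that $\theta=\eta/(4n)$. Let $\Psi_i$ be the finite set of functions $2T-1$, where $T$ is an $A$-test on $(x,y_{<i})$. For $f=(f_1,\dots,f_n)$ in the set $\mathcal F=\prod_i B\operatorname{conv}(\Psi_i)$, define
$$\operatorname{Loss}(f;x,r)=\sum_{i=1}^n\operatorname{loss}\big(f_i(x,y_{<i}),y_i\big),\qquad y=E(x,r).$$
The third lemma answers any fixed randomized strategy of the dealer.

**LEMMA 2.4.** *Under the assumptions of Theorem 2.1, for every distribution $\mu$ of $(x,r)$ there is $f\in\mathcal F$ with $\mathbb E_\mu\operatorname{Loss}(f;x,r)\le\ell\ln2+\eta$.*

*Proof.* For each $i$, apply Lemma 2.2 with $u=(x,y_{<i})$, $b=y_i$, and $\Psi=\Psi_i$. This gives $f_i$ and $q_i=\sigma(f_i)$. Put $h_i=\mathbb E\,h(q_i)$. By (ii), it is enough to show that $\sum_ih_i\le\ell\ln2+\eta$. We assume the opposite and construct a distribution of $(X,K)$ on which no test has advantage $\alpha$.

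The nonnegative integers $\max\{0,\lfloor k(h_i-2\theta)/\ln2\rfloor\}$ have sum at least
$$\frac{k(\ell\ln2+\eta-2n\theta)}{\ln2}-n\ \ge\ L+\frac{k\eta}2-n\ \ge\ L+1 .$$
The last step uses $k\ge4/\theta^2=64n^2/\eta^2$. Decrease them to nonnegative integers $L_1,\dots,L_n$ whose sum is exactly $L+1$.

Draw $k$ independent pairs $(x^j,r^j)$ from $\mu$ and let $y^j=E(x^j,r^j)$. Let $Y_i=(y_i^1,\dots,y_i^k)$ be the column of their $i$th bits. Draw independent uniform $L_i\times k$ matrices $H_i$, and assemble $H$ from them so that
$$F_k(X,K)=(H_1Y_1,\dots,H_nY_n).$$

Fix an $A$-test $T$. For $0\le i\le n$, let
$$Z^{(i)}=(H_1Y_1,\dots,H_iY_i,U).$$
Thus $Z^{(n)}$ is the pad and $Z^{(0)}$ is uniform. We bound the change in $\mathbb E\,T(X,Z^{(i)})$ when $i$ is replaced by $i-1$. There is no change if $L_i=0$.

Otherwise, let $u^j=(x^j,y^j_{<i})$, and use fresh randomness to draw a bit $b^j$ with mean $q_i(u^j)$. Replace the entries $y^j_i$ of $Y_i$ by the bits $b^j$, one at a time.

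To analyze the $j$th replacement, fix the matrices, the string $U$, and all the variables of the other $k-1$ copies. These are independent of copy $j$. The test becomes an $A$-test $T'(u^j,b)$ on $u^j$ and on the bit $b$ that is being replaced. Its expectation changes in absolute value by
$$\Big|\mathbb E\big[(y^j_i-q_i(u^j))\,(T'(u^j,1)-T'(u^j,0))\big]\Big| .$$
The second factor is half the difference of two members of $\Psi_i$. By (i), the change is at most $\delta$.

After all $k$ replacements, replace $H_i\cdot(b^1,\dots,b^k)$ by a uniform string. Everything else that $T$ sees is determined by $u^1,\dots,u^k$, $H_i$, and independent randomness. By Lemma 2.3, this step changes the expectation by at most $2e^{-k\theta^2/4}$. The string that results is distributed as $Z^{(i-1)}$.

Summing over $i$ and using (2), the advantage of $T$ is at most
$$nk\delta+2ne^{-k\theta^2/4}\le\frac\alpha2+\frac\alpha4<\alpha .$$
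This holds for every $A$-test, contrary to the assumption that $A$ $\alpha$-breaks $F_k$. ∎

It remains to pass from a response for each distribution to one vote that works everywhere. This is the step by which [Fre95, Theorem 2.6] and [GHR92] represent a Boolean function as a majority.

*Proof of Theorem 2.1.* The set $\mathcal F$ and the set of distributions $\mu$ are compact, convex, and finite-dimensional. The expected loss is continuous, convex in $f$, and linear in $\mu$. By the minimax theorem and Lemma 2.4, some $f\in\mathcal F$ has $\operatorname{Loss}(f;x,r)\le\ell\ln2+\eta$ for all $(x,r)$.

Each $f_i$ is $B$ times the mean of a distribution on $\Psi_i$. Draw $R$ independent functions from that distribution, and let $\hat f_i$ be $B$ times their average. By Hoeffding's inequality, at any fixed argument,
$$\Pr\big(|\hat f_i-f_i|>\eta/n\big)\le2\exp\Big(-\frac{R\eta^2}{2n^2B^2}\Big)\le2e^{-(a+n+1)} .$$
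The $n$ functions have fewer than $2^{a+n}$ arguments in total. Hence some outcome of the draws has $|\hat f_i-f_i|\le\eta/n$ everywhere. For that outcome, the loss of $\hat f$ is at most $\ell\ln2+2\eta$.

The forecast $q=\sigma(\hat f_i)$ depends only on the number of voters that output one. The interval
$$\big[\,e^{-\eta/n}q,\ 1-e^{-\eta/n}(1-q)\,\big]$$
has length $1-e^{-\eta/n}\ge\eta/(2n)$. Choose a dyadic number with $O(\log(2n/\varepsilon))$ bits in its interior as the table entry. This adds at most $\eta/n$ to the payment for either value of the bit. The total payment is at most $\ell\ln2+3\eta=\ell\ln2+\varepsilon$. ∎

## 3. BOOSTING A WEAK LEARNER USING A TREE OF KEYS

We now show that a weak learner breaks any pad function of small circuit size. We first give bounds with explicit parameters and then specialize them to polynomial learning.

### 3.1. *Preliminaries*

Circuits have constants and gates of fan-in at most two. The *size* of a circuit is its total number of inputs, gates, and outputs. A randomized circuit has additional inputs that receive fair coins.

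Let $\mathbf C$ be a class of Boolean functions on a common domain, and let $m\ge1$. An *$(m,\gamma)$-weak learner* for $\mathbf C$ is a Boolean function $A$ such that, for every $c\in\mathbf C$ and every distribution $\mathcal D$ on the domain,
$$\Pr\Big(A\big(w_1,c(w_1),\dots,w_m,c(w_m),w,\rho\big)=c(w)\Big)\ge\tfrac12+\gamma .$$
Here $w_1,\dots,w_m,w$ are independent draws from $\mathcal D$, and $\rho$ is a string of fair coins.

We say that *circuits are weakly learnable* if there is a polynomial $p$ with the following property. For every $s$ and every input length at most $s$, the circuits of size at most $s$ have an $(m,\gamma)$-weak learner such that $m$, $1/\gamma$, and the circuit size of the learner are all at most $p(s)$.

A polynomial-time weak PAC learner for circuits in the usual sense [KV94, Sch90] gives this property. If its advantage is $\gamma$, run it with failure probability $\gamma/2$ and evaluate its hypothesis on $w$. The prediction is correct with probability at least $1/2+\gamma/2$.

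### 3.2. *The Tree of Keys*

Let $F$ be a pad function with key length $L$ and circuit size $S_F$. Call the first $L$ bits of a pad its *body* and the last bit its *spare bit*.

Take a complete binary tree of depth $d\ge1$, and place a row of $2L$ *cells* at each node. The number of cells is $V<4L2^d$. Number the cells from $1$ to $V$ so that parents precede children and each row is in its natural order.

Cell $j$ holds a public string $X_j$, a key $K_j$, and a pad $Z_j=F(X_j,K_j)$. Every cell except cell 1 is assigned an $L$-bit *mask*, as follows.

- If the cell is not first in its row, its mask is the body of the preceding cell.
- If it is first in the row of a left child, its mask consists of the first $L$ spare bits of the parent's row.
- If it is first in the row of a right child, its mask consists of the last $L$ spare bits of the parent's row.

The *masked key* $M_j$ is the exclusive-or of $K_j$ and the mask of cell $j$.

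Each leaf $v\in\{0,1\}^d$ defines an example. Its instance $w_v$ consists of $v$, together with the public strings and masked keys in all the rows on the path from the root to $v$. Its label $b_v$ is the spare bit of the first cell at $v$.

We will use two properties of this arrangement. The mask of a cell comes from the pads of earlier cells. Also, each bit of each pad is used at most once, either in a mask or as a label.

Figure 1 defines a concept $c_K$ for each $K\in\{0,1\}^L$. The procedure makes sense for every input string of the right length. By construction,
$$c_{K_1}(w_v)=b_v\qquad\text{for every leaf }v.\tag{4}$$

> **Concept $c_K$**
>
> **Input:** a leaf $v$, and public strings and masked keys for the rows on its path.
>
> 1. Take $K$ as the key of the first cell at the root.
> 2. At each node of the path, starting from the root:
>
>    (a) Go through the row in order. Apply $F$ to obtain the pad of the current cell and store its spare bit. If the row has a next cell, unmask its key with the body of the pad.
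>
>    (b) If the node is not a leaf, use the next bit of $v$ to select half of the stored spare bits. Unmask the first key of the next row with them.
> 3. Output the first spare bit of the last row.

FIG. 1. The concepts that are given to the weak learner.

Let $\mathbf C(F,d)$ be the class of these concepts. Each one evaluates $F$ only $2L(d+1)$ times, so it has circuit size $O(dLS_F)$.

A learner distinguishes consistent labels from random ones. This observation goes back to [Val84]; see also [Vad17]. The tree lets us apply it to a single pad.

**LEMMA 3.1.** *Let $A$ be an $(m,\gamma)$-weak learner for $\mathbf C(F,d)$ with $m/\gamma\le2^d$. Then $A$ $\alpha$-breaks $F$ for $\alpha=1/(8L4^d)$.*

*Proof.* Fix a distribution $\nu$ of $(X,K)$. For $0\le t\le V$, define experiment $t$ as follows.

Draw the pairs $(X_j,K_j)$ independently from $\nu$. Let $Z_j$ be an independent uniform string for $j\le t$, and let $Z_j=F(X_j,K_j)$ for $j>t$. Form the masked keys, instances, and labels from these pads. Choose independent uniform leaves $v_1,\dots,v_m,v$. Give $A$ the examples of $v_1,\dots,v_m$, the instance $w_v$, and fresh coins. Let $\pi_t$ be the probability that it outputs $b_v$.

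In experiment 0, condition on the contents of all the cells. By (4), the examples are labelled by $c_{K_1}$ and are drawn from the uniform distribution on the $2^d$ instances. Therefore $\pi_0\ge1/2+\gamma$.

In experiment $V$, the labels are independent uniform bits, and they are independent of all the instances. Unless $v$ is one of $v_1,\dots,v_m$, the learner is correct with probability $1/2$. Therefore
$$\pi_V\le\frac12+\frac{m}{2\cdot2^d}\le\frac12+\frac\gamma2 .$$
Since $\gamma\ge2^{-d}$, there is a $t\ge1$ with
$$\pi_{t-1}-\pi_t\ge\frac{\gamma}{2V}\ge\alpha .$$

Suppose that $t>1$. In both experiments $t-1$ and $t$, the mask of cell $t$ consists of independent uniform bits that are used nowhere else. We may therefore replace $M_t$ by a fresh uniform string, without changing the joint distribution of the instances and labels. If $t=1$, there is no masked key to replace.

Now $K_t$ affects the experiments only through $Z_t$. The pair $(X_t,Z_t)$ is distributed as $(X,F(X,K))$ in experiment $t-1$ and as $(X,U)$ in experiment $t$. The remaining random choices are the contents of the other cells, the new $M_t$, the leaves, and the coins. They are independent of this pair and have the same distribution in both experiments. By averaging, we can fix them so that the difference between the success probabilities is still at least $\alpha$.

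Every input bit of $A$, and also the label $b_v$, is then a constant, a bit of $(X_t,Z_t)$, or the complement of such a bit. The indicator of success is thus an $A$-test on $(X_t,Z_t)$, and it has the required advantage. ∎

### 3.3. *The Resources Needed for Prediction*

Combining Lemma 3.1 with the forecasting game gives an unconditional reduction.

**THEOREM 3.2.** *Let $E$ be as in Section 2, with circuit size $S$. Let $0<\varepsilon\le1$ and $d\ge1$, and put*
$$\theta=\frac{\varepsilon}{12n},\qquad k=\left\lceil\frac8{\theta^2}\ln\frac{256\,n\ell\,4^d}{\theta^2}\right\rceil .$$
*The concepts in $\mathbf C(F_k,d)$ have circuit size $O(dk^3S^3)$. If $A$ is an $(m,\gamma)$-weak learner for this class and $m/\gamma\le2^d$, then there is a vote predictor over $A$-tests, with $O(S^7k^416^d/\varepsilon^2)$ voters, such that*
$$Q(E(x,r)\mid x)\ge e^{-\varepsilon}2^{-\ell}\qquad\text{for all }x,r.$$

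*Proof.* We have $a,\ell,n\le S$. By (1), $F_k$ has circuit size $O(k^2S^2)$ and key length at most $kS$. This gives the bound on the size of the concepts.

By Lemma 3.1, $A$ $\alpha$-breaks $F_k$ for $\alpha=1/(8k\ell4^d)$. To check (2), put $z=k\theta^2/4$. Since $e^{z/2}\ge z$,
$$e^z\ge z\,e^{z/2}\ge z\cdot\frac{256\,n\ell4^d}{\theta^2}=64\,nk\ell4^d=\frac{8n}\alpha .$$
The conclusion and the number of voters now follow from Theorem 2.1. ∎

The size of the concepts grows polynomially with $d$, while the permitted value of $m/\gamma$ grows exponentially. So a logarithmic depth accommodates any polynomial learner.

A *sampler* is a circuit $G(x,r)$. It defines the conditional distribution $P_G(y\mid x)=\Pr_r(G(x,r)=y)$, where $r$ is uniform. The *size of a predictor* is the total size of circuits that output its forecasts as dyadic numbers.

**THEOREM 3.3.** *Suppose that circuits are weakly learnable. Then there is a polynomial $p'$ such that, for every sampler $G$ of size $S$ and every $0<\varepsilon\le1$, some predictor of size at most $p'(S/\varepsilon)$ satisfies*
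$$Q(y\mid x)\ge e^{-\varepsilon}P_G(y\mid x)\qquad\text{for all }x,y.\tag{5}$$

*Proof.* Let $\ell$ be the length of $r$. We may assume that $\ell\ge1$. We apply Theorem 3.2 to
$$E(x,r)=(G(x,r),\,r),$$
which has size at most $2S$. The device of appending the seed to the output is taken from [VZ12].

The concepts in $\mathbf C(F_k,d)$ have size polynomial in $Sd/\varepsilon$. By hypothesis, they have a weak learner $A$ for which both $m/\gamma$ and the size of $A$ are at most $(2Sd/\varepsilon)^c$, where $c$ is a constant. Choose $d=\lceil C\log_2(2S/\varepsilon)\rceil$. If the constant $C$ is large enough in terms of $c$, then $d^c\le2^{d/2}$ and $(2S/\varepsilon)^c\le2^{d/2}$. Hence $m/\gamma\le2^d$.

Theorem 3.2 gives a predictor $Q'$ for the pair $(y,r)$. Its number of voters, the size of each $A$-test, and the size of its table are all polynomial in $S/\varepsilon$.

Keep only the forecasts for the bits of $y$, which come first. The resulting predictor $Q$ is the marginal of $Q'$. Therefore
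$$Q(y\mid x)\ge\sum_{r:\,G(x,r)=y}Q'(y,r\mid x)\ge\sum_{r:\,G(x,r)=y}e^{-\varepsilon}2^{-\ell}=e^{-\varepsilon}P_G(y\mid x).\qquad∎$$

### 3.4. *Learning at the Occam Bound*

A *described class* is given by a circuit $c(\kappa,u)$ of size $S$. Here $\kappa\in\{0,1\}^\ell$, with $\ell\ge1$, is the name of a concept, and $u$ is an instance. The size $S$ may be much larger than $\ell$. In what follows, each polynomial bound is given by one polynomial for all described classes.

**THEOREM 3.4.** *The following statements are equivalent.*

(a) *Circuits are weakly learnable.*

(b) *For every sampler of size $S$ and every $0<\varepsilon\le1$, a predictor of size polynomial in $S/\varepsilon$ satisfies (5).*

(c) *For every described class and every $n$, a circuit of size polynomial in $Sn$ does the following. Given any $n$ instances in advance, it predicts their labels in order, seeing each label after predicting it. For every target in the class it makes at most $\ell$ mistakes.*

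(d) *For every described class and every $0<\varepsilon\le1$, a randomized circuit of size polynomial in $S/\varepsilon$ does the following. For every target in the class and every distribution, it receives fewer than $2\ell/\varepsilon$ independent examples and mislabels a fresh instance with probability at most $\varepsilon$.*

*Proof.* Theorem 3.3 states that (a) implies (b).

Assume (b). Consider the sampler whose context is $(u_1,\dots,u_n)$, and which chooses a uniform $\kappa$ and outputs the labels $c(\kappa,u_i)$. Use (5) with $\varepsilon=1/2$. Every label sequence produced by a target has $Q>2^{-\ell-1}$. At each step, predict a value to which the forecast gives probability at least $1/2$. Each mistake contributes a factor of at most $1/2$ to $Q$, so there are at most $\ell$ mistakes. This proves (c).

Assume (c), and let $n$ be a power of two with $\ell/\varepsilon\le n<2\ell/\varepsilon$. Given $n-1$ examples and a fresh instance, insert the fresh instance at a uniform position $i$. Output the $i$th prediction, which uses only the labels before position $i$. The resulting list of instances consists of $n$ independent draws and is independent of $i$. The probability of a mistake is therefore at most $\ell/n\le\varepsilon$. This proves (d).

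Finally, by means of a universal circuit, the circuits of size at most $s$ form a described class with $\ell=O(s\log s)$ and $S$ polynomial in $s$. So (d), with $\varepsilon=1/4$, implies (a). ∎

Statement (d) also gives the usual PAC guarantee. Run it with $\varepsilon/4$ in place of $\varepsilon$, and fix the sample and the coins to obtain a hypothesis. By Markov's inequality, this hypothesis has error at most $\varepsilon/2$ with probability at least $1/2$. Repetition and validation then give error $\varepsilon$ with confidence $1-\delta$ from $O(\ell\log(2/\delta)/\varepsilon)$ examples.

### 3.5. *Relations to Other Bounds*

The payment $\ell\ln2$ in the forecasting game cannot be lowered, as the function $E(x,r)=r$ shows. For the class of all functions on $\ell$ points, a deterministic predictor can be forced to make $\ell$ mistakes, and $\Omega(\ell/\varepsilon)$ examples are needed for small $\varepsilon$ [EHKV89]. As bounds in terms of $\ell$, (c) is thus optimal and (d) is optimal up to a constant factor.

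A particular class may have VC dimension much smaller than $\ell$, and we do not obtain bounds in terms of that dimension. Blanc, Koch, Strassle, and Tan [BKST25] show that, if $\mathrm{RP}\ne\mathrm{NP}$, polynomial-time learners cannot always achieve such bounds.

Our predictor only calls the weak learner, and all that it knows about $E$ is contained in its advice. The next proposition shows that the ability to evaluate $E$ is no substitute for this advice. For $r^*\in\{0,1\}^\ell$ and $y^*\in\{0,1\}^n$, let $E_{r^*,y^*}(r)$ equal $y^*$ if $r=r^*$, and $0^n$ otherwise. The context is empty.

**PROPOSITION 3.5.** *Consider a randomized forecaster of unlimited computing power that does not depend on $(r^*,y^*)$. Suppose that it makes at most $t$ queries to $E_{r^*,y^*}$, before or during its forecasts. Then for some $(r^*,y^*)$,*
$$\Pr\big(Q(y^*)\ge2^{-n/2}\big)\le t2^{-\ell}+2^{-n/2}.$$

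*Proof.* Choose $r^*$ and $y^*$ independently and uniformly, and fix the coins of the forecaster. Let $Q_0$ be the predictor that results when every query is answered by $0^n$. At most $2^{n/2}$ strings have $Q_0\ge2^{-n/2}$, so $y^*$ is one of them with probability at most $2^{-n/2}$.

The queries that $Q_0$ makes while reading $y^*$ are independent of $r^*$. They include $r^*$ with probability at most $t2^{-\ell}$. If they do not, the actual run coincides with the run of $Q_0$. Averaging over the coins and then fixing a suitable pair $(r^*,y^*)$ completes the proof. ∎

All of these functions have circuits of size $O(\ell+n)$, so a single weak learner serves for all of them in Theorem 3.2. The forecaster in the proposition is free to simulate that learner. With $n=4\ell$, it still needs exponentially many queries to meet the conclusion of the theorem. The proposition does not apply to methods that inspect the circuit for $E$.

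## 4. EXTENSIONS

The weak learner is only assumed to work on noise-free binary labels. In this section we show that this is enough for several tasks that involve noise or have no labels at all.

### 4.1. *Arbitrary Labels*

**THEOREM 4.1.** *Suppose that circuits are weakly learnable. For every described class and every $0<\varepsilon\le1$, there is a randomized circuit of size polynomial in $S/\varepsilon$ with the following property. Given fewer than $64(\ell+1)/\varepsilon^2$ independent examples from any distribution of pairs $(u,y)$, it mislabels a fresh example with probability at most*
$$\min_\kappa\Pr\big(c(\kappa,u)\ne y\big)+\varepsilon .$$

A bound on logarithmic loss does not directly give this conclusion. We treat the predictor as a gambler and choose our predictions so that it cannot profit, as in defensive forecasting [VTS05]. A second gambler checks the predictions themselves, in the manner of the sign test of [Fel10].

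*Proof.* We write labels as $\pm1$. Choose powers of two $\eta$ and $n$ with
$$\frac\varepsilon8<\eta\le\frac\varepsilon4,\qquad\frac{32(\ell+1)}{\varepsilon^2}\le n<\frac{64(\ell+1)}{\varepsilon^2}.$$
Consider the sampler with context $(u_1,\dots,u_n)$ that chooses a uniform $\kappa$ and outputs independent signs $z_i$ with means $\eta\,c(\kappa,u_i)$. Let $Q$ be a predictor that satisfies (5) for this sampler with the factor $e^{-1}$. Let $\beta_i$ be the mean that $Q$ assigns to $z_i$, given the context and $z_{<i}$.

Fix any instances, any labels $y_1,\dots,y_n$, and any name $\kappa$. Write $c_i=c(\kappa,u_i)$. The following procedure does not use $\kappa$. Start with $W_0=W_0'=1$, and perform these steps for $i=1,\dots,n$.

1. Put $t_i=W_{i-1}\beta_i/(\eta W'_{i-1})$, and let $g_i$ be the point of $[-1,1]$ nearest to $t_i$. Put $p_i=0$ if $|t_i|\le1$, and $p_i=g_i$ otherwise.
2. Predict a random sign with mean $g_i$.
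3. After seeing $y_i$, draw a sign $z_i$ with mean $(y_i-p_i)/2$.
4. Put $W_i=W_{i-1}(1+\beta_iz_i)$ and $W_i'=W'_{i-1}(1-\eta g_iz_i)$.

Given the past, the expected change in $W+W'$ is
$$\eta W'_{i-1}\,(t_i-g_i)\,\frac{y_i-p_i}2 .$$
This is zero if $|t_i|\le1$. Otherwise $t_i-g_i$ has the sign of $p_i\in\{-1,1\}$, and the expression is nonpositive. Thus $\mathbb E[W_n+W'_n]\le2$. By the concavity of the logarithm,
$$\mathbb E[\ln W_n+\ln W'_n]\le0 .$$

On the other hand, (5) gives
$$W_n=2^nQ(z\mid u_1,\dots,u_n)\ge e^{-1}2^{-\ell}\prod_i(1+\eta c_iz_i).$$
We apply the inequality $\ln(1+v)\ge v-v^2$, valid for $|v|\le1/2$, to this product and to $W'_n$. The result is
$$\mathbb E\sum_iz_i(c_i-g_i)\le\frac{\ell+1}\eta+2n\eta\le\frac{3\varepsilon n}4 .\tag{6}$$

Since $p_ig_i=|p_i|\ge p_ic_i$, the expectation of $z_i(c_i-g_i)$ given the past is
$$\frac{(y_i-p_i)(c_i-g_i)}2\ \ge\ \frac{y_i(c_i-g_i)}2\ =\ \frac{1-y_ig_i}2-\frac{1-y_ic_i}2 .$$
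The right side is our probability of a mistake minus the indicator of a mistake by $\kappa$. By (6), our expected number of mistakes exceeds that of $\kappa$ by at most $3\varepsilon n/4$.

Now insert the fresh instance at a uniform position among $n-1$ examples, as in Theorem 3.4, and run the procedure up to that position. The excess error is at most $3\varepsilon/4$.

It remains to check the implementation. The product $\eta g_iW'_{i-1}$ equals either $W_{i-1}\beta_i$ or $\pm\eta W'_{i-1}$. Hence $W_i$ and $W'_i$ remain dyadic numbers of polynomial length. The signs $z_i$ can be drawn exactly with fair coins. Only the probability in step 2 has to be rounded, and rounding it to within $\varepsilon/4$ gives the theorem. ∎

### 4.2. *Distributions, Sequences, and Probabilistic Concepts*

Let $G(x,\kappa,r)$ be a circuit of size $S$, with $\kappa\in\{0,1\}^\ell$. Let $P_\kappa(y\mid x)$ be the distribution of its output when $r$ is uniform. The source may have any amount of hidden randomness, and we do not assume that its probabilities are easy to compute. We measure the Kullback–Leibler divergence $D_{\mathrm{KL}}$ in nats.

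**THEOREM 4.2.** *Suppose that circuits are weakly learnable. There is a predictor $Q$ of size polynomial in $S$ such that*
$$Q(y\mid x)\ge e^{-1}2^{-\ell}P_\kappa(y\mid x)\qquad\text{for all }x,\kappa,y.$$
*If $y$ is divided into consecutive blocks $Y_1,\dots,Y_n$, then for all $x$ and $\kappa$,*
$$\frac1n\sum_{i=1}^n\mathbb E\,D_{\mathrm{KL}}\Big(P_\kappa(Y_i\mid x,Y_{<i})\,\Big\|\,Q(Y_i\mid x,Y_{<i})\Big)\le\frac{\ell+1}n ,\tag{7}$$
*where $Y_{<i}$ is drawn from $P_\kappa(\cdot\mid x)$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon=1$ to the sampler whose seed is $(\kappa,r)$. Its distribution is at least $2^{-\ell}P_\kappa$ at every point, which gives the first claim. It follows that the divergence of $P_\kappa(\cdot\mid x)$ from $Q(\cdot\mid x)$ is at most $\ell\ln2+1$. The chain rule for divergence gives (7). ∎

Inequality (7) says that the next block of a single dependent sequence can be predicted at a random position. Two special cases are of interest. In both, take $n$ to be a power of two between $(\ell+1)/\varepsilon$ and $2(\ell+1)/\varepsilon$, and choose $i$ uniformly.

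First, let the blocks be independent samples from one of $2^\ell$ distributions with a common sampler. Then $Q(\cdot\mid Y_{<i})$ has expected divergence at most $\varepsilon$ from the target. It can be both sampled and evaluated, so it provides both kinds of representation considered in [KMRRSS94].

Second, let the context be a list of instances, and let the blocks be their labels under a probabilistic concept computed by a randomized circuit. Place a fresh instance at position $i$. Then (7) bounds by $\varepsilon$ the expected divergence between its true and predicted label distributions, for every distribution of the instances. Freund [Fre95] asked how boosting could be applied to probabilistic concepts. This is one answer, for circuit classes and with advice.

### 4.3. *Compression*

In [Fre95], boosting represents the labels of a sample by a subsample whose size depends on the weak learner and grows with the sample. If the receiver already knows the instances, we can reduce the message to essentially the name of the target.

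**THEOREM 4.3.** *Suppose that circuits are weakly learnable, and let $E(x,r)$ be a circuit of size $S$ with $r\in\{0,1\}^\ell$. There are an encoder and a decoder, both of size polynomial in $S$, with the following property. For all $x$ and $r$, the encoder maps $x$ and $y=E(x,r)$ to $\ell+1$ bits without being given $r$, and the decoder recovers $y$ from $x$ and these bits.*

*Proof.* Use Theorem 3.3 with $\varepsilon=1/2$. As in arithmetic coding, partition $[0,1)$ into half-open intervals of lengths $Q(y\mid x)$, in lexicographic order of $y$. The interval of $E(x,r)$ is longer than $2^{-\ell-1}$, so it contains a multiple of $2^{-\ell-1}$. The encoder sends such a multiple.

The forecasts subdivide the intervals one bit at a time. So the encoder can compute the endpoints, and the decoder can find the interval containing a given point, by exact arithmetic on dyadic numbers of polynomial length. ∎

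## 5. SUMMARY AND OPEN PROBLEMS

For nonuniform learners, weak learnability of circuits is equivalent to the efficient learnability of every described class at the Occam bound. It is also equivalent to the existence of efficient predictors that dominate all samplers. In this setting, the sample size of the weak learner has no effect on the number of examples that are needed.

The main open problem is to remove the advice. Our proof shows that good advice exists, but it gives no efficient way to find it. By Proposition 3.5, a uniform construction would have to use the circuit of the sampler in an essential way.

A second problem is to weaken the closure requirement. The concepts in Figure 1 evaluate the target class many times in sequence. We do not know whether a similar theorem holds within formulas or within threshold circuits of constant depth.

Finally, the mistake bound of Theorem 3.4 requires the instances to be known in advance. If they arrive one at a time, a later instance may reveal an earlier label, and that label can no longer help to mask a key. It would be interesting to decide whether weak learnability of circuits implies a polynomial mistake bound in that model as well.

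## APPENDIX: PROOF OF LEMMA 2.3

Let $I_j=-\ln\Pr(b^j\mid u^j)$. These variables are independent and nonnegative, with mean $\bar h$. Since $p\ln^2p\le4/e^2$ on $[0,1]$, we have $\mathbb E I_j^2\le2$. The inequality $e^{-v}\le1-v+v^2/2$ for $v\ge0$ gives
$$\mathbb E\,e^{-\lambda I_j}\le e^{-\lambda\bar h+\lambda^2}\qquad(\lambda\ge0).$$
Markov's inequality with $\lambda=\theta/2$ now yields
$$\Pr\Big(\sum_jI_j<k(\bar h-\theta)\Big)\le e^{-k\theta^2/4}.\tag{8}$$

Put $\tau=e^{-k(\bar h-\theta)}$ and condition on $u^1,\dots,u^k$. Let $p$ be the conditional distribution of $(b^1,\dots,b^k)$ restricted to the strings of probability at most $\tau$. Let $\beta$ be its total mass. By (8), the expectation of $1-\beta$ is at most $e^{-k\theta^2/4}$.

Let $p_H$ be the image of $p$ under $H$. Two distinct strings have the same image with probability $2^{-t}$. Therefore
$$\mathbb E_H\sum_{z\in\{0,1\}^t}\big(p_H(z)-\beta2^{-t}\big)^2=\mathbb E_H\sum_zp_H(z)^2-\beta^22^{-t}\le\sum_bp(b)^2\le\tau .$$
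By the Cauchy–Schwarz inequality, the expected $L_1$ distance between $p_H$ and $\beta$ times the uniform distribution is at most $\sqrt{2^t\tau}\le e^{-k\theta/2}$. The omitted strings add at most $2(1-\beta)$ to the $L_1$ distance.

Averaging over $u^1,\dots,u^k$ and dividing by two, the total variation distance is at most
$$e^{-k\theta^2/4}+\tfrac12e^{-k\theta/2}\le2e^{-k\theta^2/4}.\qquad∎$$
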